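# How Much Can Data Influence Change in Training? A Sharp Bound for Seed-Averaged Langevin Training on Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence of a training point can rise, fall and change sign during training. We determine how much change is possible for continuous-time Langevin training at inverse temperature $\beta\ge1$. We assume $N$ smooth losses with values in $[0,1]$ and a Gaussian initialization matched to the weight decay. Influence is measured on a bounded smooth response and averaged over seeds. We prove that: 1) the absolute Leave-One-Out (LOO) influences of a point on any $K$ non-overlapping windows sum to $O(\min\{1,\beta^{3/2}/N\}\min\{K,\beta\})$, so its total change over an infinite run is $O(\beta^{5/2}/N)$; 2) this order is attained with three parameters, for all $N\ge2$, all $K$ and all large $\beta$; 3) the seed average of the Time-varying Influence Measurement (TIM) estimator has error $O(\beta^3/N^2)$ on every window. The constants are independent of the horizon, the dimension and the smoothness of the losses, and no convexity or convergence is assumed.

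## 1 Introduction

Static influence analysis assigns one number to each training point (Koh & Liang, 2017). TIM (Anonymous) assigns one number to each point and each training window. Its experiments find Early Influencers, Late Bloomers, Stable Influencers and Highly Fluctuating points. This raises a basic question: *how complicated can an influence curve be?* If every epoch can bring a new reversal, no short summary of training is faithful. If the total change is limited, a bounded number of stages describes a run of any length.

The question is difficult for three reasons. First, perturbations of a non-convex trajectory can grow exponentially, as does the existing error bound for TIM. Second, a bound on the height of a curve does not limit how often it oscillates. Third, a loss can have structure at arbitrarily many scales, and each scale may contribute a new change.

We answer the question for seed-averaged influence under continuous-time Langevin training, with bounded smooth losses, a bounded smooth response and matched Gaussian initialization. In this setting our contributions are as follows.

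- We bound the total change of an influence curve over $[0,\infty)$ by $O(\beta^{5/2}/N)$ (Theorem 4.1). At any fixed accuracy, all $N$ curves are described by a common set of stages whose number is independent of $N$, the dimension and the horizon (Corollary 4.2).
- We bound the error of seed-averaged TIM by $O(\beta^3/N^2)$, uniformly over windows (Theorem 4.3).
- For large $\beta$, we construct datasets that match the upper bound for every number of windows (Theorem 5.1).

## 2 Related Works

**Influence along a trajectory.** SGD-influence (Hara et al., 2019), DVEmb (Wang et al., 2025) and TIM linearize the training recursion, and Deng et al. (2026) examine the errors of such methods. TIM's error bound is exponential in the end time of the window. Lee et al. (2026) predict and observe peaks and sign flips of influence at developmental transitions. We bound the total size of such events.

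**Langevin training.** Mou et al. (2018) prove stability bounds that grow with the square root of time. Li et al. (2020) prove a time-uniform generalization bound that is exponential in $\beta$. Harel et al. (2025), whose training model we adopt, prove a time-uniform generalization bound of order $\sqrt{\beta/N}$ up to logarithms. These results concern one checkpoint at a time. We know of no earlier bound on the sum over windows that is free of the horizon, the dimension and the smoothness constants.

**Tools.** Bounding a response by variance and entropy production is an idea from stochastic thermodynamics (Dechant & Sasa, 2020; Kwon et al., 2024). Finite variation of the *learning curve* follows from the bilinear embedding of Carbonaro & Dragičević (2017), whose heat-flow method we use. An influence curve is a derivative with respect to the invariant measure as well as the Dirichlet form. Related quadratic estimates are known with constants depending on dimension and ellipticity (Axelsson et al., 2006). Our product rules in Lemma B.4 remove the dimension and lead to the sharp power of $\beta$.

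## 3 Preliminaries and Problem Formulation

**Preliminaries.** Let $\ell_i(\theta)$ be the loss of point $i$ and $L=\frac1N\sum_i\ell_i$. Let $g(\theta)$ be a response, such as a bounded test loss. We assume:

(A1) *Boundedness:* $\ell_i:\mathbb R^p\to[0,1]$ and $g:\mathbb R^p\to[-1,1]$.

(A2) *Qualitative smoothness:* these functions have bounded derivatives of every order. The sizes of the derivatives never enter our bounds.

(A3) *Langevin training:* for some $\beta\ge1$ and $\lambda>0$,
$$d\theta_t=-\nabla L(\theta_t)\,dt-\tfrac{\lambda}{\beta}\theta_t\,dt+\sqrt{2/\beta}\,dB_t,\qquad \theta_0\sim\mathcal N(0,\lambda^{-1}I).\tag{1}$$

Throughout, $C$ denotes an absolute constant that may change between lines.

**Problem Formulation.** Let $\theta_t^{-j}$ solve Eq. (1) with $L-\ell_j/N$ in place of $L$. The LOO influence curve and its window increments are
$$I_j(t)=\mathbb E g(\theta_t^{-j})-\mathbb E g(\theta_t),\qquad I_j^{[t_1,t_2]}=I_j(t_2)-I_j(t_1).$$
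In continuous time, TIM's recursion and its seed-averaged projection on the query vector $\nabla g$ are
$$\dot\Delta_t=-\big(\nabla^2L(\theta_t)+\tfrac\lambda\beta I\big)\Delta_t+\tfrac1N\nabla\ell_j(\theta_t),\quad \Delta_0=0,\qquad Q_j(t)=\mathbb E[\nabla g(\theta_t)\cdot\Delta_t].$$
We set $Q_j^{[t_1,t_2]}=Q_j(t_2)-Q_j(t_1)$. The *total change* of a curve is the supremum, over finite families of non-overlapping windows, of the sum of its absolute increments.

## 4 The Total Change of Influence

### 4.1 Influence Summed over Windows

**Theorem 4.1** (Total Change). *Under (A1)–(A3), for every $j$ and any $K$ non-overlapping windows $[t_k,t_k']$,*
$$\sum_{k=1}^K\big|I_j^{[t_k,t_k']}\big|\le C\min\Big\{1,\frac{\beta^{3/2}}N\Big\}\min\{K,\beta\},\qquad \sum_{k=1}^K\big|Q_j^{[t_k,t_k']}\big|\le C\frac{\beta^{3/2}}N\min\{K,\beta\}.$$
*In particular, both curves have total change at most $C\beta^{5/2}/N$ on $[0,\infty)$.*

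The proof (Appendices A and B) charges the change at each time scale to two quantities. One is the entropy that training dissipates at that scale. The other is the variance that the noise at that scale creates in bounded observables. Each sums to $O(\beta)$ over all scales. Differentiating with respect to the weight of a point costs a further factor $(\beta/N)\sqrt\beta$.

### 4.2 Stages of Influence Dynamics

**Corollary 4.2** (Finitely Many Stages). *Assume (A1)–(A3) and let $\delta>0$.*

1. *For each $j$, at most $C\beta^{5/2}/\delta$ non-overlapping windows satisfy $|I_j^{[t_1,t_2]}|\ge\delta/N$.*
2. *The half-line $[0,\infty)$ splits into at most $1+C\beta^{5/2}/\delta$ intervals such that $\sum_{j=1}^N|I_j(t)-I_j(t')|\le\delta$ whenever $t,t'$ lie in the same interval.*

*Proof.* Part 1 is immediate. By Theorem 4.1, the continuous curve $(I_1,\dots,I_N)$ has $\ell^1$-length at most $C\beta^{5/2}$. Cut it into pieces of length at most $\delta$. □

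Within one stage, a static score is accurate to $\delta/N$ on average over the points.

### 4.3 Accuracy of TIM

**Theorem 4.3** (Time-Uniform Error Bound). *Under (A1)–(A3), for all $0\le t_1<t_2$,*
$$\big|I_j^{[t_1,t_2]}-Q_j^{[t_1,t_2]}\big|\le C\beta^3/N^2.$$
*More generally, the window influence of deleting a set $J$ differs from $\sum_{j\in J}Q_j^{[t_1,t_2]}$ by at most $C|J|^2\beta^3/N^2$. If $t_1>0$, then also*
$$\big|I_j^{[t_1,t_2]}\big|\le C(\beta^2/N)\log(t_2/t_1).$$

The proof is in Appendices A and C. The last inequality bounds the influence of epoch $n\ge2$ by $O(\beta^2/(Nn))$. These bounds are not summable in $n$, so they do not imply Theorem 4.1.

## 5 Worst-Case Influence Dynamics

**Theorem 5.1** (Sharpness). *There are absolute constants $c_0,\beta_0>0$ with the following property. For all $\beta\ge\beta_0$, $N\ge2$ and $K\ge1$, there exist an instance of (A1)–(A3) with $p=3$, a point $j$ and $K$ non-overlapping windows such that*
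$$\sum_{k=1}^K\big|I_j^{[t_k,t_k']}\big|\ge c_0\min\Big\{1,\frac{\beta^{3/2}}N\Big\}\min\{K,\beta\}.$$

The three parameters in the construction (Appendix D) act as a recorder, a timer and a clock. Deleting the point slightly changes the speed of the recorder. The timer then freezes the recorder, which preserves the displacement for a time exponential in $\beta$. Meanwhile the clock reverses the sign of the response on the order of $\beta$ times.

For comparison, the influence at convergence is always at most $\beta/N$ in absolute value. Indeed, the derivative of the Gibbs mean of $g$ in the deleted fraction is $(\beta/N)\operatorname{Cov}(\ell_j,g)$. For $N\ge\beta^{3/2}$, the total change can therefore exceed every possible static influence by a factor of order $\beta^{3/2}$.

## 6 Conclusion

Under (A1)–(A3) and for large $\beta$, the worst-case total change of seed-averaged influence is $\Theta(\min\{\beta,\beta^{5/2}/N\})$, however long training lasts. The results concern continuous time and bounded losses. They do not cover SGD with a fixed step size, and they do not bound the variance of TIM on a single run.

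## References

Anonymous. How data influence changes in training? Time-varying influence measurement. Manuscript under review.

A. Axelsson, S. Keith, and A. McIntosh. Quadratic estimates and functional calculi of perturbed Dirac operators. *Invent. Math.*, 2006.

A. Barron. Limits of information, Markov chains, and projection. *ISIT*, 2000.

A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

A. Carbonaro and O. Dragičević. Functional calculus for generators of symmetric contraction semigroups. *Duke Math. J.*, 2017.

A. Cialdea and V. Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. *J. Math. Pures Appl.*, 2005.

A. Dechant and S. Sasa. Fluctuation-response inequality out of equilibrium. *PNAS*, 2020.

J. Deng et al. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814, 2026.

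A. Duncan, M. H. Duong, and G. Pavliotis. Brownian motion in an N-scale periodic potential. *J. Stat. Phys.*, 2023.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

I. Harel et al. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

E. Kwon, H.-M. Chun, H. Park, and J. S. Lee. Fluctuation-response inequalities for kinetic and entropic perturbations. arXiv:2411.18108, 2024.

J. H. Lee, M. Smith, M. Adam, and J. Hoogland. Influence dynamics and stagewise data attribution. *ICLR*, 2026.

J. Li, X. Luo, and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. AMS*, 1995.

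W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

J. T. Wang, D. Song, J. Zou, P. Mittal, and R. Jia. Capturing the temporal dependence of training data influence. *ICLR*, 2025.

## A Reduction to a Semigroup Estimate

Let $\pi$ be a smooth positive probability density on a flat torus. Write $\langle\phi\rangle=\int\phi\,d\pi$ and $\langle\phi,\psi\rangle=\langle\phi\psi\rangle$. Let $\operatorname{div}_\pi F=\pi^{-1}\operatorname{div}(\pi F)$, $A=\operatorname{div}_\pi\nabla$ and $S_t=e^{tA}$. Then $\langle\phi,A\psi\rangle=-\langle\nabla\phi\cdot\nabla\psi\rangle$, and the measure $\pi(dx)S_t(x,dy)$ is symmetric. All functions are smooth, and $\operatorname{osc}=\sup-\inf$.

**Proposition A.1.** *Let $\Lambda\ge1$. Suppose $f_0>0$, $\langle f_0\rangle=1$, $\operatorname{osc}\log f_0\le\Lambda$, $1\le V\le2$ and $|g|\le1$. Set*
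$$M(\zeta,t)=\langle f_0,e^{t(A+\zeta\nabla V\cdot\nabla)}g\rangle,\qquad R(t)=\partial_\zeta M(0,t).$$
*Then:*

(a) $\int_0^\infty|\partial_tM(0,t)|\,dt\le C\Lambda$.

(b) $\sup_t|R(t)|\le C\Lambda^{1/2}$ *and* $\int_0^\infty|R'(t)|\,dt\le C\Lambda^{3/2}$.

(c) $|\partial_\zeta^2M(0,t)|+t|R'(t)|\le C\Lambda$ *for all $t>0$.*

*Proof of Theorems 4.1 and 4.3.* After rescaling space and time, Eq. (1) has generator $\Delta-\nabla(\beta L+|\theta|^2/2)\cdot\nabla$ and initial law $\mathcal N(0,I)$. For $s\in[0,1]$, let $F(s,t)$ be the mean response under $L_s=L-s\ell_j/N$. Then $I_j(t)=F(1,t)-F(0,t)$. By (A2) we may differentiate under the expectation, so $Q_j(t)=\partial_sF(0,t)$.

**Step 1: The torus.** Replace $\mathbb R^p$ by a torus and $|\theta|^2/2$ by a smooth function $u$, with initial law proportional to $e^{-u}$. Fix $s$ and take
$$\pi\propto e^{-u-\beta L_s},\qquad f_0\propto e^{\beta L_s},\qquad V=1+\ell_j,\qquad\Lambda=\beta.$$
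Then $F(s+s',t)=M(s'\beta/N,t)$. By (b), the absolute increments of $\partial_sF(s,\cdot)$ on $K$ windows sum to at most $C(\beta^{3/2}/N)\min\{K,\beta\}$. Integrating in $s$ gives the same bound for $I_j$. Part (a) at $s=0,1$, together with $|F|\le1$, gives the alternative bound $C\min\{K,\beta\}$.

Part (c) gives $|\partial_s^2F|\le C\beta^3/N^2$ and $t|\partial_t\partial_sF|\le C\beta^2/N$, which imply Theorem 4.3. For a set $J$, use $V=1+|J|^{-1}\sum_{j\in J}\ell_j$ and $\zeta=s'|J|\beta/N$.

**Step 2: Passage to $\mathbb R^p$.** On the torus $[-2n,2n]^p$, take a smooth cutoff $0\le\chi_n\le1$ that equals $1$ on $[-n,n]^p$ and vanishes near the boundary. Use $\chi_n\ell_i$, $\chi_ng$ and $u=\chi_n|\theta|^2/2+(1-\chi_n)n^2/2$. The initial laws converge in total variation, and the dynamics agree until they leave $[-n,n]^p$. Hence $F_n(s,t)\to F(s,t)$ pointwise. Write the bounds of Step 1 as bounds on finite differences in $s$ and $t$. They pass to the limit, and letting the step in $s$ tend to zero recovers the statements about $Q_j$. □

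## B Total Change Analysis without Convexity Assumptions

Write $\phi_t=S_t\phi$, and put $f_t=S_tf_0$, $v_t=S_tg$ and $w_t=S_tV$. For $\psi>0$, define the entropy drop and the conditional variance by
$$h_\tau(\psi)=\langle\psi\log\psi\rangle-\langle\psi_\tau\log\psi_\tau\rangle,\qquad e_\tau(\phi)=S_\tau(\phi^2)-\phi_\tau^2.$$
Differentiation along the semigroup gives
$$h_\tau(\psi)=\int_0^\tau\Big\langle\frac{|\nabla\psi_u|^2}{\psi_u}\Big\rangle du,\qquad\langle\psi,e_\tau(\phi)\rangle=2\int_0^\tau\langle\psi_u,|\nabla\phi_{\tau-u}|^2\rangle\,du.\tag{2}$$
We have $h_\tau(\psi)\le\langle\psi\rangle\operatorname{osc}\log\psi$. The law of total variance reads
$$e_{\tau+\tau'}(\phi)=S_{\tau'}e_\tau(\phi)+e_{\tau'}(\phi_\tau).\tag{3}$$
Let $d(a,b)=a\log(a/b)-a+b$, so that $(\sqrt a-\sqrt b)^2\le d(a,b)\le(a-b)^2/b$. Then
$$h_\tau(\psi)=\min_{b(\cdot)>0}\iint d(\psi(y),b(x))\,\pi(dx)S_\tau(x,dy),\tag{4}$$
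and the minimum is attained at $b=\psi_\tau$.

### B.1 Estimates at One Time Scale

**Lemma B.1.** *Let $\operatorname{osc}\log\psi\le2\Lambda$, and let $\chi$ solve $\partial_t\chi=A\chi+\operatorname{div}_\pi(b\nabla\psi_t)$ with $\chi(0)=0$, where $b$ is a real function. Then*
$$\int_0^\tau\Big\langle\frac{|\nabla\chi(t)|^2}{\psi_t}\Big\rangle dt\le2e\Lambda\|b\|_\infty^2\,h_\tau(\psi).$$
*For $b\equiv1$, the solution is $\chi(t)=tA\psi_t$.*

*Proof.* By homogeneity assume $\min\psi=1$. With $\eta=1/(2\Lambda)$, the maximum principle gives $1\le\psi_t^\eta\le e$. Put $\rho=\chi/\psi_t$, $X=\nabla\log\psi_t$ and $Y=\nabla\rho+\eta\rho X$. For $\Phi(\chi,\psi)=\chi^2\psi^{\eta-1}$, evaluated along the two solutions,
$$\nabla\chi=\psi_t\big(Y+(1-\eta)\rho X\big),\qquad\nabla\Phi_\chi=2\psi_t^\eta Y,\qquad\nabla\Phi_\psi=-(1-\eta)\psi_t^\eta(2\rho Y-\eta\rho^2X).$$
Integration by parts yields
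$$\begin{aligned}-\frac d{dt}\langle\Phi\rangle&=\big\langle\psi_t^{1+\eta},\,2|Y|^2+\eta(1-\eta)\rho^2|X|^2+2bX\cdot Y\big\rangle\\&\ge\big\langle\psi_t^{1+\eta},\,|Y|^2+\eta(1-\eta)\rho^2|X|^2-b^2|X|^2\big\rangle.\end{aligned}$$
By convexity, $|Y|^2+\eta(1-\eta)\rho^2|X|^2\ge\eta|Y+(1-\eta)\rho X|^2=\eta|\nabla\chi|^2/\psi_t^2$. Integrate in time, using Eq. (2), $\Phi\ge0$, and $\Phi=0$ at $t=0$. □

**Lemma B.2.** *If $\operatorname{osc}\log\psi\le2\Lambda$ and $k\in\{1,2\}$, then*
$$\tau^k|\langle\psi,A^kS_\tau\phi\rangle|\le C\Lambda^{(k-1)/2}\,h_\tau(\psi)^{1/2}\langle\psi,e_\tau(\phi)\rangle^{1/2}.$$

*Proof.* For every $u\in[0,\tau]$,
$$\langle\psi,AS_\tau\phi\rangle=-\langle\nabla\psi_u\cdot\nabla\phi_{\tau-u}\rangle,\qquad u\langle\psi,A^2S_\tau\phi\rangle=-\langle\nabla(uA\psi_u)\cdot\nabla\phi_{\tau-u}\rangle.$$
Integrate over $u$ and apply Cauchy–Schwarz with weight $\psi_u$. Conclude by Eq. (2) and Lemma B.1. □

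### B.2 Summation over Time Scales

**Lemma B.3.** *Let $|\phi|\le2$. For $a,c\in[1,2]$,*
$$\int_0^\infty\langle f_{at},|\nabla\phi_{ct}|^2\rangle\,dt\le C\Lambda,\qquad\int_0^\infty\langle|\nabla f_t|,|\nabla\phi_t|\rangle\,dt\le C\Lambda.\tag{5}$$
*For $0<\kappa\le1$ and $a,b,c\in[\kappa,2]$,*
$$\int_0^\infty\Big(h_{bt}(f_{at})+\langle f_{at},e_{bt}(\phi_{ct})\rangle\Big)\frac{dt}t\le C\Lambda\log^2(4/\kappa).\tag{6}$$

*Proof.* **Step 1: Comparable times.** We have
$$\frac d{dt}\langle f_{at},\phi_{ct}^2\rangle=-2c\langle f_{at},|\nabla\phi_{ct}|^2\rangle-2(a+c)\langle\phi_{ct}\nabla f_{at}\cdot\nabla\phi_{ct}\rangle.$$
Let $X$ be the first integral in Eq. (5), stopped at a finite time. Since $\int_0^\infty\langle|\nabla f_t|^2/f_t\rangle dt\le\Lambda$, Cauchy–Schwarz gives $2X\le4+16\sqrt{\Lambda X}$. Thus $X\le C\Lambda$. Another application of Cauchy–Schwarz gives the second bound in Eq. (5).

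**Step 2: Entropy.** The function $H(t)=\langle f_t\log f_t\rangle$ is non-increasing with values in $[0,\Lambda]$. By Fubini's theorem,
$$\int_0^\infty|H(at)-H(a't)|\,\frac{dt}t\le\Lambda|\log(a/a')|.\tag{7}$$
This bounds the first term in Eq. (6).

For $s<t$, apply Eq. (4) to $f_s$ with $\tau=(t-s)/2$. Use symmetry to average over $x$ given $y$, and use convexity of $d$ in its second argument. This gives an inequality of the type used by Barron (2000):
$$\big\langle(\sqrt{f_s}-\sqrt{f_t})^2\big\rangle\le\langle d(f_s,f_t)\rangle\le h_\tau(f_s)\le H(s)-H(t).\tag{8}$$

**Step 3: Separated times.** Split $[c,c+b]$ into $O(\log(4/\kappa))$ intervals $[c',c'+b']$ with $b'\le c'$. By Eq. (3), the second term in Eq. (6) is a sum of terms $\langle f_{a't},E\rangle$, where $E=e_{b't}(\phi_{c't})$ and $a',c'\in[\kappa,4]$. Since $0\le E\le4$,
$$\langle f_{a't},E\rangle\le2\langle f_{c't},E\rangle+8\big\langle(\sqrt{f_{a't}}-\sqrt{f_{c't}})^2\big\rangle.$$
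By Eqs. (7) and (8), the last term integrates against $dt/t$ to at most $8\Lambda\log(4/\kappa)$. For the other term, rescale $t$ so that $c'=1$ and $b'\le1$. Eqs. (2) and (5) then give
$$\int_0^\infty\langle f_t,E\rangle\frac{dt}t=2\int_0^{b'}\!\!\int_0^\infty\langle f_{(1+x)t},|\nabla\phi_{(1+b'-x)t}|^2\rangle\,dt\,dx\le C\Lambda.\qquad\square$$

### B.3 Multiplication by the Deleted Loss

The next lemma controls multiplication by $V$ without any bound on $\nabla V$.

**Lemma B.4** (Product Rules). *For $|\phi|\le1$ and $\psi>0$,*
$$e_\tau(S_\tau(V\phi))\le C\big(e_\tau(w_\tau)+e_{2\tau}(\phi)\big),\tag{9}$$
$$h_\tau(S_{2\tau}(V\psi))\le4h_{3\tau}(\psi)+2\langle\psi_{2\tau},e_\tau(w_\tau)\rangle.\tag{10}$$

*Proof.* Write $S_\tau(V\phi)=w_\tau\phi_\tau+\gamma$. The function $\gamma$ is a conditional covariance, so $\gamma^2\le e_\tau(V)e_\tau(\phi)\le e_\tau(\phi)$. Hence $e_\tau(\gamma)\le S_\tau e_\tau(\phi)$. Both $w_\tau$ and $\phi_\tau$ are bounded by $2$, so $e_\tau(w_\tau\phi_\tau)\le C(e_\tau(w_\tau)+e_\tau(\phi_\tau))$. Eq. (3) now gives Eq. (9).

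For Eq. (10), put $F=\psi_{2\tau}$ and write $S_{2\tau}(V\psi)=mF$. Then $m(x)\in[1,2]$ is the mean of $V$ under the kernel $S_{2\tau}(x,\cdot)$ tilted by $\psi$, while $w_{2\tau}(x)$ is the untilted mean. Pinsker's inequality gives
$$\langle F,(m-w_{2\tau})^2\rangle\le\tfrac12h_{2\tau}(\psi).\tag{11}$$
For numbers $m,\bar m\in[1,2]$ and $F,\bar F>0$,
$$\begin{aligned}d(mF,\bar m\bar F)&=m\,d(F,\bar F)+F\,d(m,\bar m)+(m-\bar m)(F-\bar F)\\&\le4d(F,\bar F)+2F(m-\bar m)^2.\end{aligned}$$
Here we used $|F-\bar F|\le2\sqrt F\,\delta+\delta^2$ with $\delta=|\sqrt F-\sqrt{\bar F}|$. In Eq. (4) for $mF$, choose $b(x)=w_\tau(x)\,S_\tau F(x)$. We obtain
$$h_\tau(mF)\le4h_\tau(F)+2\iint F(y)\big(m(y)-w_\tau(x)\big)^2\pi(dx)S_\tau(x,dy).$$
By symmetry, the double integral equals $\langle F,(m-w_{2\tau})^2+e_\tau(w_\tau)\rangle$. Finish with Eq. (11) and $h_\tau(F)+h_{2\tau}(\psi)=h_{3\tau}(\psi)$. □

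### B.4 Proof of Proposition A.1(a) and (b)

Since $\partial_tM(0,t)=-\langle\nabla f_{t/2}\cdot\nabla v_{t/2}\rangle$, part (a) follows from Eq. (5).

**Step 1: Decomposition.** Duhamel's formula gives $R(t)=\int_0^t\langle f_r,\nabla V\cdot\nabla v_{t-r}\rangle dr$. Since $\nabla V\cdot\nabla v=\operatorname{div}_\pi(V\nabla v)-VAv$, we have $R=-R_1-R_2$, where
$$R_1(t)=\int_0^t\langle V\nabla f_r\cdot\nabla v_{t-r}\rangle\,dr,\qquad R_2(t)=\int_0^t\langle Vf_r,Av_{t-r}\rangle\,dr.$$

**Step 2: Bounding $R_1$.** Eq. (2) and Cauchy–Schwarz give $|R_1|\le C\sqrt\Lambda$. Split the integral at $t/2$, replace $r$ by $t-r$ in the second half, and differentiate:
$$R_1'(t)=\langle V\nabla f_{t/2}\cdot\nabla v_{t/2}\rangle+\int_0^{t/2}\langle V\nabla f_r\cdot\nabla Av_{t-r}\rangle dr+\int_0^{t/2}\langle V\nabla Af_{t-r}\cdot\nabla v_r\rangle dr.$$

The first term has $L^1(dt)$ norm at most $C\Lambda$ by Eq. (5).

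The second term equals $\langle\nabla\chi(t/2)\cdot\nabla v_{t/2}\rangle$, where $\chi$ is the solution in Lemma B.1 for $\psi=f_0$ and $b=V$. By that lemma and Eq. (5), its $L^1$ norm is at most $C(\Lambda^2)^{1/2}\Lambda^{1/2}$.

For the third term, split the range of $r$ into the intervals $[\sigma t,2\sigma t]$, with $\sigma=2^{-n}$ and $n\ge2$. By Cauchy–Schwarz, piece $n$ has $L^1$ norm at most $2\sqrt{X_nY_n}$, where
$$X_n=\int_0^\infty t\int_{\sigma t}^{2\sigma t}\Big\langle\frac{|\nabla Af_{t-r}|^2}{f_{t-r}}\Big\rangle dr\,dt\le8\sigma\int_0^\infty\Big\langle\frac{|\nabla(uAf_u)|^2}{f_u}\Big\rangle du\le C\sigma\Lambda^2,$$
$$Y_n=\int_0^\infty\!\!\int_{\sigma t}^{2\sigma t}\langle f_{t-r},|\nabla v_r|^2\rangle\,dr\,\frac{dt}t=\frac12\int_0^\infty\langle f_{(1-2\sigma)t},e_{\sigma t}(v_{\sigma t})\rangle\frac{dt}t\le Cn^2\Lambda.$$
These bounds use Lemma B.1 and Eq. (6), respectively. Since $\sum_n n2^{-n/2}<\infty$, we get $\int|R_1'|\le C\Lambda^{3/2}$.

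**Step 3: Rewriting $R_2$.** Define
$$G_k(r,u)=\langle Vf_r,A^kS_ug\rangle+\langle f_0,A^kS_u(Vv_r)\rangle.$$
Integration by parts in $r$ on $[t/2,t]$, followed by differentiation in $t$, gives
$$R_2(t)=\int_0^{t/2}G_1(r,t-r)\,dr+\langle Vf_{t/2},v_{t/2}\rangle-\langle f_t,Vg\rangle,$$
$$R_2'(t)=\int_0^{t/2}G_2(r,t-r)\,dr+G_1(t/2,t/2)-\langle Af_t,Vg\rangle.\tag{12}$$
Lemma B.2 gives $|G_1(r,u)|\le C\sqrt\Lambda/u$. Hence $|R_2|\le C\sqrt\Lambda$.

**Step 4: Summing the changes of $R_2$.** Let $r=\sigma u$ with $0<\sigma\le1$, and let $\tau=u/4$. The two terms of $G_k(r,u)$ have the form $\langle\psi,A^kS_\tau\phi\rangle$, with
$$(\psi,\phi)=\big(S_{2\tau}(Vf_r),\,v_\tau\big)\quad\text{and}\quad(\psi,\phi)=\big(f_{2\tau},\,S_\tau(Vv_r)\big).$$
In the first pair, $f_{r+2\tau}\le\psi\le2f_{r+2\tau}$, so $\operatorname{osc}\log\psi\le2\Lambda$. Lemmas B.2 and B.4, with $\sqrt{xy}\le x+y$, give
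$$\begin{aligned}u^k|G_k(r,u)|\le C\Lambda^{(k-1)/2}\Big[&h_{3\tau}(f_r)+\langle f_{r+2\tau},e_\tau(w_\tau)+e_\tau(v_\tau)\rangle\\&+h_\tau(f_{2\tau})+\langle f_{2\tau},e_\tau(w_\tau)+e_{2\tau}(v_r)\rangle\Big].\end{aligned}$$
Eq. (6) with $\kappa=\sigma/4$ applies to every term, so
$$\int_0^\infty u^k|G_k(\sigma u,u)|\,\frac{du}u\le C\Lambda^{(k+1)/2}\log^2(16/\sigma).\tag{13}$$
The first term in Eq. (12) therefore has $L^1$ norm at most
$$\int_0^1\!\!\int_0^\infty u\,|G_2(\sigma u,u)|\,du\,d\sigma\le C\Lambda^{3/2}.$$
The second has norm at most $C\Lambda$ by Eq. (13) with $k=\sigma=1$. The third has norm at most $C\Lambda$ by Eq. (5) with $\phi=Vg$. This proves (b). □

## C Estimation Error Analysis

We prove Proposition A.1(c) by extending $M$ to complex weights and times. Put $q=\Lambda+2$ and $\alpha=1/(2\sqrt q)$. For complex $|\zeta|<\alpha/100$, let
$$a=e^{\zeta V},\qquad m=a-1,\qquad D=\operatorname{div}_\pi(a\nabla\,\cdot\,).$$
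Then $\|m\|_\infty\le3\alpha/100$. The forms of $-D$ are sectorial, have a common domain and are holomorphic in $\zeta$. Hence $T_z=e^{zD}$ is holomorphic in $(\zeta,z)$ on $L^2(\pi)$ for $|\arg z|<\alpha$ (Kato, 1976, Chapters VII and IX).

**Step 1: Contraction on $L^q(\pi)$.** This computation follows Liskevich & Perelmuter (1995) and Cialdea & Maz'ya (2005). Along a ray, $\phi=T_z\phi_0$ solves $\partial_r\phi=\operatorname{div}_\pi(b\nabla\phi)$ with $b=e^{i\arg z}a$. Write $\bar\phi\nabla\phi/|\phi|=X+iY$ where $\phi\ne0$. Then
$$\frac d{dr}\langle|\phi|^q\rangle=-q\operatorname{Re}\Big\langle b|\phi|^{q-2}\big((q-1)|X|^2+|Y|^2+i(q-2)X\cdot Y\big)\Big\rangle.$$
We have $(q-2)|X\cdot Y|\le\frac{\sqrt q}2((q-1)|X|^2+|Y|^2)$ and $|\tan\arg b|\le\tan2\alpha\le2/\sqrt q$. The derivative is therefore non-positive, so $T_z$ is a contraction on $L^q(\pi)$. For the dual exponent $q'$, we have $\|f_0\|_{q'}\le e^{\Lambda/q}\le e$.

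**Step 2: A convergent series.** Define
$$E_k(z)=z^k\int\big\langle f_0,\,T_{\sigma_0z}\,m\,T_{\sigma_1z}\cdots m\,T_{\sigma_kz}(ag)\big\rangle\,d\sigma,$$
where the integral is over the simplex $\{\sigma_i\ge0,\ \sum_i\sigma_i=1\}$, of volume $1/k!$. Step 1 gives $|E_k(z)|\le C(|z|\|m\|_\infty)^k/k!$. For $|\arg z|<\alpha/2$, Cauchy's estimate on the disc of radius $\alpha|z|/4$ yields
$$|E_k^{(k)}(z)|\le C(8\|m\|_\infty/\alpha)^k\le C4^{-k}.$$
Thus $\widetilde M=\sum_{k\ge0}(-1)^kE_k^{(k)}$ is holomorphic and bounded by $C$ on $\{|\zeta|<\alpha/100,\ |\arg z|<\alpha/2\}$.

**Step 3: Identification.** Cauchy's estimate also gives $E_k^{(i)}(0+)=0$ for $i<k$. For $\xi>0$ and $\mathcal R=(\xi-D)^{-1}$, the Laplace transform of $\widetilde M$ is therefore
$$\sum_k(-\xi)^k\langle f_0,(\mathcal Rm)^k\mathcal R(ag)\rangle=\langle f_0,(\xi a-D)^{-1}(ag)\rangle=\langle f_0,(\xi-a^{-1}D)^{-1}g\rangle.$$
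For real $\zeta$ we have $a^{-1}D=A+\zeta\nabla V\cdot\nabla$. Uniqueness of Laplace transforms gives $\widetilde M=M$. Cauchy's estimates now bound $|\partial_\zeta^2M(0,t)|$ and $t|\partial_t\partial_\zeta M(0,t)|$ by $C/\alpha^2\le C\Lambda$. □

## D Proof of Theorem 5.1

We use the rescaled units of Appendix A. Let $Z(b)=\frac1{2\pi}\int_0^{2\pi}e^{b\cos y}dy$. The function $\log Z$ is convex. For $b>0$, its derivative lies in $(0,1)$, and $Z(b)\ge e^{b/2}/3$.

We use the following case of periodic homogenization (Bensoussan et al., 1978; Duncan et al., 2023). Suppose $U-|\theta|^2/2$ and $b$ are bounded, with bounded derivatives of every order. Add to $U$ the *ripple*
$$b(\theta)\cos(k\theta_i)+\log Z(b(\theta)).$$
As $k\to\infty$, the Langevin diffusion started from $\mathcal N(0,I)$ converges in law to the diffusion with generator $e^U\operatorname{div}(e^{-U}\mathcal D\nabla\,\cdot\,)$. Here $\mathcal D$ is diagonal, with entry $Z(b)^{-2}$ in position $i$ and $1$ elsewhere.

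Let $m$ be large and $T=e^{m^2/100}$. Below, $c>0$ denotes a small absolute constant.

**Step 1: The timer $x$ and the recorder $r$.** Take $U=(x^2+r^2)/2-m\kappa(x)-m\kappa(r)$. Here $\kappa$ is smooth and compactly supported, equals the identity on $[-2m,2m]$, and satisfies $|\kappa|\le3m$. Let $b(x)$ increase smoothly from $1$ on $\{x\le m/2\}$ to $m^2$ on $\{x\ge m/2+1\}$. System $\iota\in\{0,1\}$ has a ripple in $r$ with amplitude $b(x)+\iota/m$. The two potentials differ by at most $2/m$ everywhere.

Consider the homogenized limits. A standard stationary Ornstein–Uhlenbeck process leaves $[-m,m]$ before time $T$ with probability $O(Te^{-m^2/4})$. Up to this error, we may replace $\kappa$ by the identity. Then $x$ is the same process in both systems, and
$$x_t\sim\mathcal N\big(m(1-e^{-t}),1\big),\qquad r_t\mid x\sim\mathcal N\big(m(1-e^{-\Theta_t^\iota}),1\big),\qquad\Theta_t^\iota=\int_0^tZ\big(b(x_s)+\iota/m\big)^{-2}ds.$$

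Let $\Theta^*=Z(1)^{-2}\log2$. For $s\le2$, the mean of $x_s$ is at distance at least $e^{-2}m|s-\log2|$ from $m/2$. For $s\ge2$, we have $\mathbb P(x_s\le m/2+1)\le e^{-m^2/20}$. Comparing the integrand with $Z(1)^{-2}\mathbf 1_{s<\log2}$ gives, for $2\le t\le T$,
$$\mathbb E|\Theta_t^0-\Theta^*|\le C/m+Te^{-m^2/20}+TZ(m^2)^{-2}\le C/m.$$
Convexity of $\log Z$ also gives $\Theta_t^1\le e^{-c/m}\Theta_t^0$ on every path. The conditional mean of $r_t$ is thus always larger in system $0$.

With probability at least $1/2$, $|\Theta_t^0-\Theta^*|\le C/m$. On this event, the conditional mean in system $0$ is within $C$ of $r^*=m(1-e^{-\Theta^*})$, and it exceeds the one in system $1$ by at least $c$. Let $g_1(r)$ be the standard normal distribution function evaluated at $r-r^*$. Then
$$\mathbb E_0\,g_1(r_t)-\mathbb E_1\,g_1(r_t)\ge c\qquad\text{for all }t\in[2,T].\tag{14}$$

**Step 2: The clock $y$.** This coordinate is independent of $(x,r)$ and identical in both systems. Put $\nu=m/20$. On $|y|\le2\nu$, take $U(y)=-2\nu y$ and a ripple with $Z(b(y))^{-2}=e^{-\nu y-3\nu^2}$. Extend $U-y^2/2$ and $b$ smoothly, with size $O(\nu^2)$, so that they are constant far from the origin.

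On this interval, the homogenized process $z=e^{\nu y}$ has generator $\omega(z\partial_z^2+2\partial_z)$, where $\omega=\nu^2e^{-3\nu^2}$. Until it exits, $z_t$ is therefore the squared norm of a four-dimensional Brownian motion at time $\omega t/2$.

With probability $1-o(1)$ as $m\to\infty$, we have $|\log z_0|\le\nu^2/4$. Apply the maximal inequalities to the supermartingale $1/z$ and the submartingale $z$. They show that, with probability $1-o(1)$, the process stays in $[e^{-2\nu^2},e^{2\nu^2}]$ while $\omega t\le e^{\nu^2}$. Hence $z_t/(\omega t)$ converges in law to a Gamma$(2,1)$ variable, uniformly for $\log(\omega t)\in[\nu^2/2,\nu^2]$. On this range,
$$\mathbb E\cos(\nu y_t)=\operatorname{Re}\big[(\omega t)^i\,\Gamma(2+i)\big]+o(1).$$
These times lie in $[2,T]$, and $\Gamma(2+i)\ne0$. So there are times $t_0<\dots<t_{K^*}$, with $K^*\ge cm^2$, at which this expectation alternates in sign and has magnitude at least $c$.

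Take $g=g_1(r)\cos(\nu y)$. By independence and Eq. (14), the difference $\mathbb E_0g-\mathbb E_1g$ changes by at least $c$ on each window $[t_{l-1},t_l]$. Only finitely many times are involved, so this remains true, with a smaller $c$, for a large finite ripple frequency $k$.

**Step 3: The dataset.** Let $W_0,W_1$ be the two resulting potentials on $\mathbb R^3$, minus $|\theta|^2/2$. They satisfy $\operatorname{osc}W_0\le Cm^2$ and $\operatorname{osc}(W_1-W_0)\le4/m$. Choose $m=c\sqrt\beta$ so that $\operatorname{osc}W_0\le\beta/2$. Put $n=\lceil4N/(\beta m)\rceil$, which is at most $N/2$ for large $\beta$.

Give $N-n$ points the loss $NW_0/((N-n)\beta)$, and give $n$ points the loss $N(W_1-W_0)/(n\beta)$. After adding constants, all losses lie in $[0,1]$, and this dataset realizes system $1$. Replacing the last $n$ losses by zero, one at a time, leads to system $0$. Each replacement is an LOO deletion from a dataset satisfying (A1)–(A3).

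By the triangle inequality, one of these deletions has absolute influences summing to at least $c\min\{K,K^*\}/n$ over the first $\min\{K,K^*\}$ windows. Add arbitrary later windows if $K>K^*$. Since $K^*\ge c\beta$ and $1/n\ge c\min\{1,\beta^{3/2}/N\}$, the theorem follows. □
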